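# Why the Leading Singular Values Oscillate: An Ordering Law for Cyclic Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

When gradient descent (GD) with a large learning rate is applied to deep matrix factorization, the leading singular values oscillate and the singular vectors stay fixed. The usual explanation is that the leading singular values cross the stability threshold first. We ask whether they must still be the ones that oscillate when the learning rate is cyclic, so that thresholds can be crossed in any order. Inside the invariant subspace of fixed singular vectors, the answer is no: at every depth, any prescribed set of singular values can oscillate while the others converge. In the full parameter space, the order returns. Near the balanced minimizer and away from resonances, only a leading set of singular values can oscillate stably, whatever the cycle of learning rates. Conversely, for a generic target, every leading set does oscillate stably under a suitable cycle. These results follow from an explicit formula for the Floquet multipliers at every depth. We also show that an oscillation of the second singular value alone can extinguish itself by making the network *sharper*.

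## 1 Introduction

GD on neural networks often runs at the edge of stability, where the top Hessian eigenvalue, or sharpness, is near $2/\eta$ [2]. Deep matrix factorization gives a tractable model of this regime. The work [1] initializes the last layer at zero and the other layers at $\alpha I$, and proves that the singular vectors then never move. It observes that singular values start to oscillate from the top down as $\eta$ grows, and that larger ones oscillate more. It also points out that a rate large enough to excite a small singular value may be too large for the first.

The invariance proved in [1] holds for any sequence of learning rates. The top-down order has been explained only for a constant rate, where the stable curvatures form one interval $(0,2/\eta)$. For a cyclic rate they can form several intervals separated by gaps. A small singular value can then sit in a gap while all larger ones are stable. This leads to our question:

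> *Is it a property of the network, or only of the constant learning rate, that the oscillating singular values are the leading ones?*

We show that near the balanced minimizer it is a property of the network. It is enforced by a slow instability that cannot be seen inside the invariant subspace.

**Our Contributions.**

- **Arbitrary patterns inside the subspace.** From the initialization of [1], a burn-in followed by a cyclic rate makes any chosen set of singular values oscillate, with any chosen ratios of energies (Theorem 1).
- **An ordering law in the full space.** We compute the multipliers of the perturbations that mix singular vectors, for small oscillations at every depth and every period (Theorem 2). Near the balanced minimizer, stability forces the oscillating set to be a leading set (Theorem 3). For two layers, the energies must also decrease.
- **Oscillation that sharpens.** When the second singular value alone has just entered a gap from below, GD converges after a generic perturbation to a global minimizer that is strictly sharper than the balanced one (Theorem 4).

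**Related Works.** Ghosh et al. [3] describe oscillations of the top $k$ singular values at a constant rate, inside the invariant subspace. The full-space stability results we know of concern a constant rate and the top eigenvalue [4–7]. MacDonald and Vidal [6] prove convergence to a two-cycle just beyond the first threshold. Closest to our question is Hofmann [5, Proposition 16]. For two layers and two singular values, with the first oscillating and the second at rest, he finds that alignment is lost at $\eta(\sigma_1+\sigma_2)=2$. That instability occurs because a Hessian eigenvalue crosses the threshold. Ours occurs even when every Hessian eigenvalue other than the oscillating ones is strictly stable. Appendix A credits the tools we borrow.

**Notation and Organization.** We write $[k]=\{1,\dots,k\}$ and $\Delta z_t=z_{t+1}-z_t$. The depth is $L\ge2$, and $N=L-1$. Tuples of matrices carry the Frobenius inner product. Section 2 sets up the problem, Section 3 states the results, and Section 4 works out two examples. The proofs are in Appendix B.

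## 2 Background

### 2.1 Deep Matrix Factorization

For $\Theta=(W_1,\dots,W_L)$ with $W_\ell\in\mathbb R^{d\times d}$, we study

$$f(\Theta)=\tfrac12\|W_L\cdots W_1-M^\star\|_{\mathsf F}^2,\qquad \Theta(t+1)=\Theta(t)-\eta_t\nabla f(\Theta(t)). \tag{1}$$

The initialization of [1] is

$$W_L(0)=0,\qquad W_1(0)=\dots=W_N(0)=\alpha I. \tag{2}$$

An orthogonal change of variables preserves GD and (2) and makes $M^\star=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$. We assume $\sigma_1>\dots>\sigma_r>0$ and $\sigma_i=0$ for $i>r$, and put $s_i=\sigma_i^{1/L}$.

Tuples of diagonal matrices form an invariant subspace. On it, the entries $w_{\ell,i}=(W_\ell)_{ii}$ of *direction* $i$ follow GD on $\frac12(\prod_\ell w_{\ell,i}-\sigma_i)^2$, independently of the other directions.

At a global minimizer the Hessian is $J^\top J$, where $J$ is the differential of the product. At a diagonal minimizer, each matrix unit $e_ie_j^\top$ is an eigenvector of $JJ^\top$, with eigenvalue

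$$S_{ij}=\sum_{\ell=1}^L\ \prod_{m>\ell}w_{m,i}^2\prod_{m<\ell}w_{m,j}^2. \tag{3}$$

The *balanced minimizer* $\Theta^\circ$ has every layer equal to $\operatorname{diag}(s_1,\dots,s_d)$. There (3) becomes $S^\circ_{ij}=\sum_{k=0}^N s_i^{2k}s_j^{2(N-k)}$, as in [3]. Its sharpness $S^\circ_{11}$ is the least possible at a minimizer [17].

We call the target *nonresonant* if $S^\circ_{ii}\ne S^\circ_{jk}$ whenever $i\le r$ and $(j,k)\ne(i,i)$. This excludes a null set of singular values.

### 2.2 Cyclic Learning Rates and Aligned Orbits

**Definition 1 (Cyclic Rate).** A cyclic rate is a positive sequence with $\eta_{t+p}=\eta_t$. Its stability polynomial is $P(S)=\prod_{t=0}^{p-1}(1-\eta_tS)$.

To first order, one cycle multiplies a Hessian mode of curvature $S$ by $P(S)$.

**Definition 2 (Aligned Orbit).** An aligned orbit is a diagonal GD trajectory of period $T$, a multiple of $p$, in which each direction does one of two things:

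- It *rests*: its entries are constant and have product $\sigma_i$. We then set $\xi_i=0$.
- It *oscillates*: $i\le r$, and all its entries equal $s_i+\xi_i(t)$ with $\xi_i$ nonconstant.

We write $\mathcal I$ for the oscillating set. The *center* $\bar\Theta$ is the minimizer obtained by setting all $\xi_i$ to zero, and $S_{ij}$ is evaluated there. The *energies* are

$$E_{ij}=\sum_{t=0}^{T-1}\Delta\xi_i(t)\,\Delta\xi_j(t).$$

Requiring equal entries costs nothing for small oscillations. With $\pi=\prod_\ell w_{\ell,i}$, one step multiplies $w_{\ell,i}^2-w_{m,i}^2$ by

$$1-\Big(\frac{\eta_t(\pi-\sigma_i)\pi}{w_{\ell,i}w_{m,i}}\Big)^2. \tag{4}$$

Near a minimizer with positive entries, this factor lies in $(0,1)$ unless $\pi=\sigma_i$. So every nonconstant periodic trajectory there has equal entries.

**Definition 3 (Stability).** An orbit is *stable* if $\Theta(0)$ is a Lyapunov stable fixed point of the $T$-step map on all of $\mathbb R^{Ld^2}$. Its *multipliers* are the eigenvalues of the derivative of that map. It is *admissible* if it passes two obvious tests:

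- Each scalar cycle $\xi_i$, $i\in\mathcal I$, has its multiplier in $(-1,1)$.
- $|P(S_{jk})|<1$ for all $(j,k)$ other than $j=k\in\mathcal I$.

A multiplier of modulus greater than one implies instability.

## 3 Theoretical Results

### 3.1 Oscillations inside the Invariant Subspace

**Theorem 1 (Any Set Can Oscillate).** *Fix a nonempty set $\mathcal I\subseteq[r]$ and positive numbers $(\omega_i)_{i\in\mathcal I}$. There is a smooth family of cyclic rates of one period $p$, indexed by small $\mu\ge0$, with the following property.*

*Take $\mu>0$ small, and then any sufficiently small $\alpha>0$. Run GD from (2) with a small constant rate for sufficiently many steps, and with the cyclic rate afterwards. Then GD converges to an aligned orbit of period $2p$ whose oscillating set is exactly $\mathcal I$. The orbit lies within $O(\sqrt\mu+\alpha)$ of $\Theta^\circ$, and $E_{ii}=\omega_i\mu+O(\mu^{3/2})$. If the target is nonresonant, the orbit is admissible.*

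**Remarks.** There is no restriction on $\sigma_1/\sigma_r$. The smallest singular value can oscillate forever while all the others are learned exactly. Thus neither the decoupled dynamics nor the Hessian spectrum favors the leading singular values.

### 3.2 Stability of the Singular Vectors

Let $\mathcal V_{ij}$ be the space of perturbations supported on the $(i,j)$ and $(j,i)$ entries of the layers. The Hessian at a diagonal point preserves each $\mathcal V_{ij}$, so these spaces can be studied separately. For $i\ne j$, the space $\mathcal V_{ij}$ has dimension $2L$ and mixes two singular directions.

Fix $i\in\mathcal I$ and $j\neq i$. Put $a=s_i$, and let $b_1,\dots,b_L$ be the entries of direction $j$ at the center. Define $u,v\in\mathbb R^N$ by

$$u_k=a^{N-k}\,b_1\cdots b_k,\qquad v_k=a^{k-1}\,b_{k+1}\cdots b_L.$$

If $j$ rests, set

$$B_{ij}=E_{ii}\Big(I+\frac{uu^\top}{S_{ii}-S_{ij}}+\frac{vv^\top}{S_{ii}-S_{ji}}\Big). \tag{5}$$

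If $j$ oscillates, put $q=s_i/s_j$, let $A$ be the adjacency matrix of the path on $N$ vertices, and set

$$B_{ij}=(E_{ii}+E_{jj})I-E_{ij}A+\Big(\frac{E_{ii}-qE_{ij}}{S_{ii}-S_{ij}}+\frac{q^2E_{jj}-qE_{ij}}{S_{jj}-S_{ij}}\Big)(uu^\top+vv^\top). \tag{6}$$

**Theorem 2 (Mixing Multipliers).** *Let $K$ bound $T$, all $\eta_t^{\pm1}$, the absolute values of the entries of $\bar\Theta$, and $1/s_n$ for $n\in\mathcal I$. Suppose that $|P(S_{ij})|$ and $|P(S_{ji})|$ differ from $1$ by at least $1/K$. Let $\varepsilon=\max_t(|\xi_i(t)|+|\xi_j(t)|)$ be sufficiently small in terms of $L$ and $K$. Then the multipliers on $\mathcal V_{ij}$ are:*

1. *$N$ multipliers equal to $1$, which come from rotating the hidden layers;*
2. *$P(S_{ij})^{T/p}+O(\varepsilon)$ and $P(S_{ji})^{T/p}+O(\varepsilon)$;*
3. *the eigenvalues of an $N\times N$ matrix $I-\Gamma^{-1}B_{ij}+O(\varepsilon^3)$.*

*Here $\Gamma$ is positive definite and depends only on $\bar\Theta$. The norms of $\Gamma^{\pm1}$ and the implied constants are bounded in terms of $L$ and $K$.*

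*If $j$ rests, then $B_{ij}$ is nonsingular, and its number of negative eigenvalues is*

$$\mathbf 1[S_{ij}>S_{ii}]+\mathbf 1[S_{ji}>S_{ii}]-\mathbf 1[\sigma_j>\sigma_i]. \tag{7}$$

**Sketch of the Proof.** The loss is invariant under changes of basis in the hidden layers. This symmetry gives approximate solutions of the linearized dynamics, accurate to $O(\varepsilon^2)$, for any learning rates. It also gives an exact identity. Summing that identity over a period gains one more order and determines the drift.

**Remarks.** To leading order, the learning rates enter item 3 only through the energies. For $L=2$ and balanced directions $i,j$, we have $\Gamma=\sigma_i+\sigma_j$, and the multiplier is

$$1-\frac{E_{ii}-E_{jj}}{\sigma_i-\sigma_j}+O(\varepsilon^3). \tag{8}$$

So the perturbation decays when the larger singular value carries more energy, and grows when it carries less. Our main result extends this order to every depth.

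**Theorem 3 (Ordering Law).** *Fix a nonempty set $\mathcal I\subseteq[r]$, a cyclic rate $\bar\eta$, and a multiple $T$ of its period. Suppose its polynomial satisfies $|\bar P(S^\circ_{ij})|\ne1$ for all $i\in\mathcal I$ and $j\ne i$. There are constants $0<c_-<c_+$, depending only on $L$ and $M^\star$, with the following property.*

*Take any cyclic rate of the same period sufficiently close to $\bar\eta$. Take any of its aligned orbits of period $T$, with oscillating set $\mathcal I$, that is sufficiently close to $\Theta^\circ$.*

*(a) If the orbit is stable, then $\mathcal I=[k]$ for some $k$, and $E_{jj}\le c_+E_{ii}$ for all $i<j\le k$.*

*(b) If the orbit is admissible, $\mathcal I=[k]$, and $E_{jj}\le c_-E_{ii}$ for all $i<j\le k$, then it is stable.*

*For $L=2$, one may take $c_\pm=1\pm\delta$ for any fixed $\delta\in(0,1)$.*

**Remarks.** For a nonresonant target, Theorem 3 applies to the orbits of Theorem 1. If $\mathcal I$ is not a leading set, GD from (2) converges to an orbit that is admissible and yet unstable. If $\mathcal I=[k]$ and the $\omega_i$ decrease fast enough, the orbit is stable. Hence, for every $k\le r$ and at every depth, the top $k$ singular values can oscillate with singular vectors that are stable under all small perturbations.

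### 3.3 Oscillation That Sharpens

Near the set of minimizers, an oscillating mode moves the parameters so as to lower its own curvature. For the top mode, $\Theta^\circ$ is already optimal. For a lower mode, $\Theta^\circ$ is a saddle of that curvature: mixing with a larger singular direction lowers it and raises the curvature of the larger direction. The next result follows this motion to its end.

**Theorem 4 (Self-Damping by Sharpening).** *Let $r=d\ge2$. Consider cyclic rates that depend smoothly on $\mu\ge0$, with $P(S^\circ_{22})=-1-\mu$. At $\mu=0$, assume that $P'(S^\circ_{22})<0$ and that $|P(S^\circ_{jk})|<1$ for $(j,k)\ne(2,2)$.*

*There is $c>0$ such that the following holds for every $Z\in\mathbb R^{Ld^2}$ outside a union of two proper subspaces. For all sufficiently small $\mu>0$, depending on $Z$, GD from $\Theta^\circ+\sqrt\mu\,Z$ converges to a global minimizer of sharpness at least $S^\circ_{11}+c\mu$.*

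*Such rates exist at every depth for every nonresonant target.*

**Remarks.** If $Z$ only shifts the entries of direction 2 by a common nonzero amount, GD oscillates forever around the flattest minimizer. Since $c$ does not depend on $Z$, an arbitrarily small generic tilt of $Z$ ends the oscillation and costs a definite amount of sharpness. In [1], oscillation is called benign because it leads to flatter minima. Here it leads away from the flattest one.

## 4 Worked Examples

Both examples are computed by hand. Take $L=d=2$ and alternate the rates $\frac14$ and $\frac32+\mu$. At $\mu=0$,

$$P(S)=(1-S/4)(1-3S/2),$$

and $|P|<1$ exactly on $(0,2)\cup(\frac83,\frac{14}3)$. Let $\sigma_2=1$, so that $S_{22}=2$ and $P(2)=-1-\mu$.

At $\mu=0$, one cycle maps $\xi_2=\xi$ to $-\xi+\frac38\xi^2+\frac{59}{16}\xi^3+O(\xi^4)$. Lemma 1 below therefore applies with $\gamma=\frac{245}{32}$. It gives an attracting scalar cycle of period four with $E_{22}=\frac{64}{49}\mu+O(\mu^{3/2})$.

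**A balanced network.** Let $\sigma_1=2$ rest at $(\sqrt2,\sqrt2)$. The other curvatures are $3$ and $4$, with $P(3)=-\frac78$ and $P(4)=0$ at $\mu=0$. So the orbit is admissible. Nevertheless, (8) gives the multiplier $1+\frac{64}{49}\mu+O(\mu^{3/2})$. Since $P'(2)=-\frac14$, Theorem 4 applies.

**An unbalanced network.** Let $\sigma_1=\frac32$ rest at $(\sqrt3,\sqrt3/2)$. The other curvatures are $\frac74$, $4$ and $\frac{15}4$, all stable. Now $B_{21}=\frac52E_{22}>0$, so the orbit is stable by Theorem 2 and Lemma 2. Here the smaller singular value oscillates alone, and does so stably. The hypothesis of near balance in Theorem 3 therefore cannot be dropped.

## 5 Conclusion

With a cyclic learning rate, any set of singular values can oscillate inside the invariant subspace. Near the balanced minimizer, only leading sets survive perturbations of the singular vectors. The top-down order observed in [1] thus has a cause that does not depend on the order in which thresholds are crossed. Our stability results concern small oscillations and exclude the resonance $|P(S_{ij})|=1$. We do not know the stability criterion at large amplitude or at resonance.

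## References

[1] Anonymous. Benign oscillation within minimal invariant subspaces at the edge of stability. Manuscript.

[2] J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.

[3] A. Ghosh, S. M. Kwon, R. Wang, S. Ravishankar, and Q. Qu. Learning dynamics of deep linear networks beyond the edge of stability. arXiv:2502.20531, 2025.

[4] L. Chen and J. Bruna. Beyond the edge of stability via two-step gradient updates. ICML, 2023.

[5] T. Hofmann. The map behind the flow: Finite-step gradient descent as a dynamical system. arXiv:2607.04993, 2026.

[6] L. E. MacDonald and R. Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380, 2026.

[7] E. Gan. A bifurcation theory framework for gradient descent on the edge of stability. arXiv:2606.15551, 2026.

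[8] L. N. Smith. Cyclical learning rates for training neural networks. WACV, 2017.

[9] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics*, 32, 1953.

[10] N. Agarwal, S. Goel, and C. Zhang. Acceleration via fractal learning rate schedules. ICML, 2021.

[11] B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor, and F. Pedregosa. Super-acceleration with cyclical step-sizes. AISTATS, 2022.

[12] A. Damian, E. Nichani, and J. D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. ICLR, 2023.

[13] S. Arora, Z. Li, and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. ICML, 2022.

[14] J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, and J. D. Lee. Understanding optimization in deep learning with central flows. ICLR, 2025.

[15] S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.

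[16] D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins, and H. Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. ICLR, 2021.

[17] R. Mulayoff and T. Michaeli. Unique properties of flat minima in deep networks. ICML, 2020.

[18] D. Singer. Stable orbits and bifurcation of maps of the interval. *SIAM Journal on Applied Mathematics*, 35, 1978.

[19] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

# Appendix

## A Related Work

**Cyclic Learning Rates.** Cyclic rates are used in practice [8]. On quadratics they are analyzed through the polynomial $P$ [9–11]. Removing a mode with a step equal to its inverse curvature, as we do in Theorem 1, is classical.

**Drift Caused by Oscillation.** That an oscillation of the top mode lowers the top eigenvalue is shown in [12, 13], and [14] models several eigenvalues at the threshold. Our proof of Theorem 4 uses this mechanism, in coordinates adapted to the minimizers as in [6]. We apply it to an interior eigenvalue at a saddle.

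**Other Tools.** Identity (11) is the standard consequence of a continuous symmetry [15, 16]. Balancing identities of the form (4) are used in [3, 4]. The use of the Schwarzian derivative follows [18], and the eigenvalue perturbation formulas are those of [19].

## B Deferred Proofs

### B.1 Oscillations inside the Invariant Subspace

**Lemma 1.** *Let $i\le r$. Let a cyclic rate depend smoothly on $\mu$, with $P(S^\circ_{ii})=-1-c\mu$ and $c>0$. Let $F$ be the one-cycle map of $\xi$ when all entries of direction $i$ equal $s_i+\xi$. Then $F(F(\xi))=\xi(1+\phi(\xi))$, where*

$$\phi(\xi)=2c\mu-\gamma\xi^2+O(\mu^2+\mu|\xi|+|\xi|^3),\qquad\gamma>0.$$

*For small $\mu>0$, the function $\phi$ has exactly two zeros near $0$, namely $\xi_\pm=\pm\sqrt{2c\mu/\gamma}+O(\mu)$. They form a scalar cycle of period $2p$ with multiplier in $(0,1)$ and energy $\kappa c\mu+O(\mu^{3/2})$. The constants $\gamma,\kappa>0$ depend on the rates only through their values at $\mu=0$.*

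*Proof.* Rescale so that $s_i=1$. One step is $w\mapsto w-\eta\psi(w)$ with $\psi(w)=w^{2N+1}-w^N$. At $w=1$,

$$\psi'=L,\qquad\psi''=3NL,\qquad\psi'''=NL(7N-4).$$

No step has $\eta L=1$, because $P(S^\circ_{ii})\ne0$. Put $\tau=\eta/(\eta L-1)$. The Schwarzian derivative of the step at $w=1$ is $\tau\psi'''-\frac32\tau^2(\psi'')^2$. This is negative if $\tau<0$. Otherwise $\tau>1/L$, and it is negative because $\frac{27}2N^2L>NL(7N-4)$.

Negative Schwarzian derivatives are preserved by composition. At $\mu=0$ we have $F'(0)=-1$, so $F\circ F$ has first derivative $1$ and second derivative $0$ at the origin. Its third derivative therefore equals its Schwarzian derivative and is negative. This proves the expansion.

The function $\phi$ is strictly concave near $0$, which gives the two zeros. Their multiplier is $1-4c\mu+o(\mu)$. Finally, the energy is a positive constant times $\xi_\pm^2$, up to $O(\mu^{3/2})$. ∎

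**Proof of Theorem 1.** *The rates.* Let $Q(S)=\prod_\lambda(1-S/\lambda)$, where $\lambda$ ranges over the distinct nonzero values $S^\circ_{jk}$ outside $\{S^\circ_{ii}:i\in\mathcal I\}$. We look for

$$P(S)=(1-S/\beta)\,Q(S)\prod_{m\in\mathcal I}(1-h_mS)$$

with $P(S^\circ_{ii})=-1-\mu_i$ for $i\in\mathcal I$. These equations read

$$(\beta-S^\circ_{ii})\,Q(S^\circ_{ii})\prod_{m\in\mathcal I}(1-h_mS^\circ_{ii})+\beta(1+\mu_i)=0.$$

They hold at $\beta=0$ and $h_m=1/S^\circ_{mm}$, where their Jacobian in $h$ is diagonal and invertible. The implicit function theorem gives positive solutions $h_m$, smooth in small $\mu_i$, for a fixed small $\beta>0$. Take the reciprocals of the roots of $P$ as the rates. Put $\mu_i=\omega_i\mu/\kappa_i$, with $\kappa_i$ from Lemma 1.

*The burn-in.* Directions $i>r$ never move. For $i\le r$, let $x=w_{L,i}$, let $y$ be the common value of the other entries, and put $D=y^2-x^2$. One step is

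$$x^+=x+hy,\qquad y^+=y+hx,\qquad D^+=(1-h^2)D,\qquad h=\eta(\sigma_i-xy^N)y^{N-1}. \tag{9}$$

Consider the set where $0\le x\le y$, $y\ge\alpha$, $D\le\alpha^2$ and $xy^N<\sigma_i$. It is bounded uniformly in $\alpha\le1$. For small $\eta$ we have $0<h<1$ on this set, and a step multiplies the residual by $1-O(\eta)$. So the set is invariant.

On it, $x$ and $y$ increase, and so they converge. This forces $h\to0$. Hence $\xi:=(xy^N)^{1/L}-s_i$ tends to zero through strictly negative values, while $0\le D\le\alpha^2$.

*The cyclic phase.* Use $(\xi,D)$ as coordinates near $x=y=s_i$. There $|h|<1$, so $D$ does not increase. If $i\notin\mathcal I$, then $P(S^\circ_{ii})=0$, so each cycle at least halves $|\xi|$. The direction converges to a resting state.

If $i\in\mathcal I$, two cycles act by $\xi\mapsto\xi(1+\phi(\xi,D))$, where $\phi(\cdot,0)$ is the function of Lemma 1. This map is increasing in $\xi$. For small $\alpha$, the function $\phi(\cdot,D)$ is negative at $2\xi_-$ and positive on $[\xi_-/2,0]$. A long burn-in ends at some $\xi_*\in[\xi_-/2,0)$, and then $[2\xi_-,\xi_*]$ is invariant.

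On this interval $|h|$ is bounded below, so $D\to0$ by (9). The limiting map is increasing and moves every point of the interval other than $\xi_-$ strictly toward $\xi_-$. Therefore $\xi\to\xi_-$.

*Admissibility.* The scalar cycles attract by Lemma 1. For a nonresonant target, $P$ vanishes at all the other nonzero $S^\circ_{jk}$, and $S_{jk}\to S^\circ_{jk}$ as $\alpha\to0$. In the remaining case $j,k>r$, we have $S_{jk}=\alpha^{2N}$, so $0<P(S_{jk})<1$. ∎

### B.2 The Mixing Multipliers

**Proof of Theorem 2.** Only directions $i$ and $j$ enter, so we discard the others. Let $H_t$ and $H$ be the Hessians at $\Theta(t)$ and $\bar\Theta$, restricted to $\mathcal V_{ij}$. The linearized dynamics is $\Delta z_t=-\eta_tH_tz_t$. The eigenvalues of $H$ are $S_{ij}$, $S_{ji}$, and $0$ with multiplicity $2N$.

The indices $m,n$ range over the oscillating members of $\{i,j\}$. Let $d_n$ be the tuple with $e_ne_n^\top$ in every layer. Then

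$$\Theta(t)=\bar\Theta+\sum_n\xi_n(t)d_n,\qquad \nabla f(\Theta(t))=\sum_n(S_{nn}+O(\varepsilon))\,\xi_n(t)d_n. \tag{10}$$

Thus $\Delta\xi_n=-\eta_t(S_{nn}+O(\varepsilon))\xi_n$, which has two consequences. First, $E_{ii}+E_{jj}$ is comparable to $\varepsilon^2$. Second, periodicity gives $P(S_{nn})^{T/p}=1+O(\varepsilon)$. By hypothesis, $S_{nn}$ is then bounded away from the spectrum of $H$. So the operators

$$C_n=(S_{nn}+H)(S_{nn}-H)^{-1}$$

are bounded.

*Step 1: Symmetry.* For matrices $Y=(Y_1,\dots,Y_N)$, set $Y_0=Y_L=0$ and define a linear operator on parameters by

$$(Y\Theta)_\ell=Y_\ell W_\ell-W_\ell Y_{\ell-1}.$$

Its adjoint is the operator of $Y^\top=(Y_1^\top,\dots,Y_N^\top)$. The flow $e^{tY}$ preserves the product of the layers, so $\langle\nabla f(\Theta),Y\Theta\rangle=0$. Differentiating gives

$$\nabla^2f(\Theta)\,Y\Theta=-Y^\top\nabla f(\Theta). \tag{11}$$

In this proof, each $Y_\ell$ is supported on the entries $(i,j)$ and $(j,i)$. The corresponding entries of $(Y\bar\Theta)_\ell$ are

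$$b_\ell(Y_\ell)_{ij}-a(Y_{\ell-1})_{ij}\qquad\text{and}\qquad a(Y_\ell)_{ji}-b_\ell(Y_{\ell-1})_{ji}. \tag{12}$$

Both systems are triangular with pivots $\pm a$. So $Y\mapsto Y\bar\Theta$ is injective with a bounded inverse. By (11) and a count of dimensions, its image is $\ker H$.

*Step 2: Approximate solutions.* If $Y$ is skew, (11) shows that $\hat z_t=Y\Theta(t)$ is an exact periodic solution. If $Y$ is symmetric, define the periodic sequence

$$\hat z_t=Y\bar\Theta-\sum_n\xi_n(t)\,C_nYd_n=Y\Theta(t)-\sum_n\xi_n(t)\,(I+C_n)Yd_n.$$

We have $S_{nn}I+H(I+C_n)=S_{nn}C_n$. Hence (10) and (11) give

$$H_t\hat z_t=-\sum_nS_{nn}\xi_n(t)\,C_nYd_n+O(\varepsilon^2).$$

It follows that $\Delta\hat z_t=-\eta_tH_t\hat z_t+O(\varepsilon^2)$. Extend $\hat z_t(Y)$ linearly to all $Y$. Here and below, errors are stated for generators of norm one.

*Step 3: The slow subspace.* The $T$-step linearized map is $\mathcal U=P(H)^{T/p}+O(\varepsilon)$. The unperturbed matrix is symmetric. Its eigenvalue $1$ has eigenspace $\ker H$ and is at distance at least $1/K$ from the other two eigenvalues. This gives item 2. It also gives a bounded spectral projection $\Pi$ of $\mathcal U$, of rank $2N$, for the eigenvalues near $1$.

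By Step 2, $(\mathcal U-I)\hat z_0=O(\varepsilon^2)$. The map $\mathcal U-I$ has a bounded inverse on $\ker\Pi$, so

$$z_0(Y):=\Pi\hat z_0(Y)=\hat z_0(Y)+O(\varepsilon^2).$$

Thus $Y\mapsto z_0(Y)$ parametrizes the range of $\Pi$. The exact solution from $z_0$ satisfies $z_t=\hat z_t+O(\varepsilon^2)$ for $t\le T$.

Write $\mathcal U=I+\mathcal D$ in the coordinate $Y$. Then $\mathcal D=O(\varepsilon^2)$, and so

$$z_T-z_0=(\mathcal DY)\bar\Theta+O(\varepsilon^3). \tag{13}$$

The map $\mathcal D$ vanishes on skew $Y$, which gives item 1. It remains to compute $\mathcal D$ modulo skew generators.

*Step 4: The drift.* For any generator $Y'$, identity (11) gives exactly

$$\langle Y'\Theta(t),\Delta z_t\rangle=-\langle Y'^\top\Delta\Theta(t),z_t\rangle.$$

Insert (10) and sum over a period:

$$\langle Y'\bar\Theta,z_T-z_0\rangle=-\sum_{t,m}\Big(\xi_m\langle Y'd_m,\Delta z_t\rangle+\Delta\xi_m\langle Y'^\top d_m,z_t\rangle\Big).$$

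Let $Y$ be symmetric. Replacing $z_t$ by $\hat z_t$ on the right costs $O(\varepsilon^3)$. The constant term $Y\bar\Theta$ drops out because $\sum_t\Delta\xi_m=0$. The right side becomes

$$\sum_{t,m,n}\Big(\xi_m\Delta\xi_n\langle Y'd_m,C_nYd_n\rangle+\xi_n\Delta\xi_m\langle Y'^\top d_m,C_nYd_n\rangle\Big)+O(\varepsilon^3). \tag{14}$$

Write $Y_\ell=g_\ell(e_ie_j^\top+e_je_i^\top)$ with $g\in\mathbb R^N$, and write $g'$ likewise for a symmetric $Y'$. Define a matrix $B$ by

$$2g'^\top Bg=\sum_{m,n}E_{mn}\langle Y'd_m,C_nYd_n\rangle. \tag{15}$$

Periodicity of $\xi_m\xi_n$ gives $\sum_t(\xi_m\Delta\xi_n+\xi_n\Delta\xi_m)=-E_{mn}$. So for symmetric $Y'$, expression (14) equals $-2g'^\top Bg+O(\varepsilon^3)$. If $Y'$ is skew and $j$ rests, then $m=n=i$, the two terms cancel, and (14) is $O(\varepsilon^3)$.

Let $k(g)$ be the component of $Y\bar\Theta$ orthogonal to $\{\Omega\bar\Theta:\Omega\text{ skew}\}$. Define $\Gamma$ by $2g'^\top\Gamma g=\langle k(g'),k(g)\rangle$. By Step 1, $\Gamma$ is positive definite and $\Gamma^{\pm1}$ is bounded.

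If $j$ oscillates, then $k(g)=Y\bar\Theta$. Indeed, with $o_\ell=(\Omega_\ell)_{ij}$, formula (12) gives

$$\langle Y\bar\Theta,\Omega\bar\Theta\rangle=(s_j^2-s_i^2)\sum_\ell(g_\ell o_\ell-g_{\ell-1}o_{\ell-1})=0.$$

Whether $j$ rests or oscillates, we conclude that

$$\langle k(g'),z_T-z_0\rangle=-2g'^\top Bg+O(\varepsilon^3).$$

By (13), the symmetric part of $\mathcal DY$ has coordinates $-\Gamma^{-1}Bg+O(\varepsilon^3)$. This is item 3, once we show that $B=B_{ij}$.

*Step 5: The matrix.* In layer $\ell$, the $(i,j)$ and $(j,i)$ entries of $Yd_i$ are $(-g_{\ell-1},g_\ell)$. Those of $Yd_j$ are $(g_\ell,-g_{\ell-1})$. Hence

$$\langle Y'd_n,Yd_n\rangle=2g'^\top g,\qquad \langle Y'd_i,Yd_j\rangle=-g'^\top Ag,\qquad JYd_i=(-u^\top g,\ v^\top g).$$

If $j$ oscillates, then also $JYd_j=-q\,JYd_i$ and $S_{ij}=S_{ji}$. Moreover,

$$C_n=I+2J^\top\operatorname{diag}(S_{nn}-S_{ij},\,S_{nn}-S_{ji})^{-1}J.$$

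Substituting into (15) gives (5) and (6).

*Step 6: The inertia.* Let $j$ rest. Put $U=[u\ \ v]$ and $\Lambda=\operatorname{diag}(S_{ii}-S_{ij},\,S_{ii}-S_{ji})$. By (3),

$$S_{ii}=La^{2N},\qquad S_{ij}=a^{2N}+|u|^2,\qquad S_{ji}=a^{2N}+|v|^2.$$

Also $u_kv_k=a^{N-1}\sigma_j$ for every $k$. Therefore

$$\Lambda+U^\top U=Na^{N-1}\begin{pmatrix}\sigma_i&\sigma_j\\ \sigma_j&\sigma_i\end{pmatrix},$$

which is nonsingular. The two Schur complements of

$$\begin{pmatrix}I&U\\U^\top&-\Lambda\end{pmatrix}$$

are $B_{ij}/E_{ii}$ and $-(\Lambda+U^\top U)$. So $B_{ij}$ is nonsingular. Writing $n_\pm$ for the numbers of positive and negative eigenvalues, additivity of inertia gives

$$n_-(B_{ij})+n_+(\Lambda)=n_+(\Lambda+U^\top U)=2-\mathbf 1[\sigma_j>\sigma_i].$$

This is (7). ∎

### B.3 The Ordering Law

**Lemma 2.** *Consider an admissible orbit whose amplitude is so small that the factors (4) of its oscillating directions lie in $(0,1)$. Suppose that the multipliers in items 2 and 3 of Theorem 2 lie in the open unit disc for all $i\in\mathcal I$ and $j\ne i$. Then the orbit is stable.*

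*Proof.* For $i\in\mathcal I$, the multipliers on $\mathcal V_{ii}$ are that of the scalar cycle and $N$ copies of the product of the factors (4). All lie in the open unit disc.

The block of resting directions is a global minimizer of a smaller factorization problem. Admissibility forces all its $S_{jk}$ to be positive. So the minimizers of that problem locally form a manifold, with tangent space $\ker J$ and normal multipliers $P(S_{jk})^{T/p}$.

Move the resting block along this manifold. Then rotate the hidden layers in the planes $(i,j)$ with $i\in\mathcal I$. This produces a manifold of fixed points of the $T$-step map, whose tangent space accounts for all multipliers equal to $1$. The other multipliers lie in the open unit disc.

Choose local coordinates $(x,y)$ in which this manifold is $y=0$. In a suitable norm, $|y^+|\le\rho|y|$ and $|x^+-x|\le C|y|$ with $\rho<1$. Summing the geometric series proves stability. ∎

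**Proof of Theorem 3.** Theorem 2 applies with a fixed $K$ to each pair $i\in\mathcal I$, $j\ne i$. Conjugation by $\Gamma^{1/2}$ makes $I-\Gamma^{-1}B_{ij}$ symmetric. Fix $c>0$. For small $\varepsilon$, an eigenvalue of $B_{ij}$ below $-c\varepsilon^2$ therefore gives a multiplier of modulus greater than one. If instead $B_{ij}\succeq c\varepsilon^2I$, all multipliers in item 3 lie in the open unit disc. Recall that $E_{ii}+E_{jj}$ is comparable to $\varepsilon^2$.

Let $B^\circ_{ij}$ be the matrix (5) at $\Theta^\circ$ with $E_{ii}=1$. We have $S^\circ_{ij}=S^\circ_{ji}$, and this number exceeds $S^\circ_{ii}$ exactly when $j<i$. By Step 6 above,

$$B^\circ_{ij}\succ0\ \text{ if } j>i,\qquad B^\circ_{ij}\text{ has a negative eigenvalue if } j<i. \tag{16}$$

If $j$ rests, then $B_{ij}/E_{ii}$ is close to $B^\circ_{ij}$. So in a stable orbit no resting index precedes an oscillating one. This means that $\mathcal I=[k]$.

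If $i<j$ both oscillate, (15) gives

$$B_{ij}=E_{ii}B^\circ_{ij}+E_{jj}B^\circ_{ji}+E_{ij}B',$$

where $B'$ is a fixed symmetric matrix and $|E_{ij}|\le\sqrt{E_{ii}E_{jj}}$. By (16), $B_{ij}$ is positive definite when $E_{jj}\le c_-E_{ii}$ with $c_-$ small. It has a negative eigenvalue when $E_{jj}\ge c_+E_{ii}$ with $c_+$ large. Both margins are of order $\varepsilon^2$. This proves (a).

For (b), admissibility and the hypothesis on $\bar P$ put the multipliers in item 2 in the open unit disc. Lemma 2 then applies.

For $L=2$, formula (6) reduces to

$$B_{ij}=\frac{\sigma_i+\sigma_j}{\sigma_i-\sigma_j}\,(E_{ii}-E_{jj}),$$

which gives the last statement. ∎

### B.4 Oscillation That Sharpens

**Proof of Theorem 4.** *Step 1: Curvatures at nearby minimizers.* Since $M^\star$ is invertible, the minimizers form a manifold $\mathcal Z$, the orbit of $\Theta^\circ$ under changes of basis in the hidden layers. By polar decomposition, each nearby minimizer is a rotation of $e^Y\Theta^\circ$, with small symmetric matrices $Y_\ell$.

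Let $H$ now be the full Hessian at $\Theta^\circ$. The Hessian at $e^Y\Theta^\circ$ is $e^{-Y}He^{-Y}$. Let $\lambda_1,\lambda_2$ be the eigenvalues that continue the simple eigenvalues $S^\circ_{11},S^\circ_{22}$. We have $Yd_i\perp d_i$ and $|d_i|^2=L$. Second-order perturbation theory gives

$$\lambda_i=S^\circ_{ii}\Big(1+\frac2L\langle Yd_i,C_iYd_i\rangle\Big)+O(|Y|^3),$$

where $C_i=(S^\circ_{ii}+H)(S^\circ_{ii}-H)^{-1}$ on $d_i^\perp$.

The part of $Yd_i$ in $\mathcal V_{ii}$ lies in $\ker H$, so it contributes a square to the inner product. By (15), the part in $\mathcal V_{ij}$ contributes $2g_{ij}^\top B^\circ_{ij}g_{ij}$, where $g_{ij}=((Y_\ell)_{ij})_\ell$.

By (16), $\Theta^\circ$ is therefore a critical point of $\lambda_2$ on $\mathcal Z$, and the Hessian $G$ of $\lambda_2$ there has a negative eigenvalue. Only $g_{12}$ can contribute negatively to $\lambda_2$, and it contributes a positive definite form to $\lambda_1$. All other contributions to $\lambda_1$ are nonnegative. Hence, for some $c_0>0$,

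$$\lambda_1-S^\circ_{11}\ge c_0(S^\circ_{22}-\lambda_2)-O(|Y|^3). \tag{17}$$

*Step 2: The dynamics over two cycles.* Describe a point by coordinates $(\theta,\xi,w)$. Here $\theta$ locates the nearest minimizer, in the chart given by orthogonal projection onto the tangent space at $\Theta^\circ$. The normal displacement has component $\xi$ along the unit eigenvector of $\lambda_2$. Its remaining components, in a smooth orthonormal frame, form $w$.

The line $\theta=0$, $w=0$ is $\Theta^\circ+\mathbb Rd_2$, and is invariant. At $w=0$, the tangential part of $\nabla f$ is $\frac12\xi^2\operatorname{grad}\lambda_2+O(|\xi|^3)$, by the first-order formula for an eigenvalue. Taylor expansion and the invariance of the line show that one step satisfies

$$\theta^+=\theta-\tfrac12\eta_t\xi^2\operatorname{grad}\lambda_2(\theta)+O\big(|\theta||\xi|^3+|w|(|\xi|+|w|)\big),$$

$$\xi^+=(1-\eta_t\lambda_2(\theta))\,\xi+O(\xi^2+|w|^2).$$

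Similarly, two cycles give $|w^{++}|\le\rho|w|+O(|\theta|\xi^2)$ with a fixed $\rho<1$.

Fix a large $R$ and consider the region

$$|\theta|,|\xi|\le R\sqrt\mu,\qquad |w|\le\mu^{3/4}|\xi|. \tag{18}$$

There $P(\lambda_2(\theta))=-1-\mu-c_2\langle\theta,G\theta\rangle+O(\mu^{3/2})$, where $c_2=-\frac12P'(S^\circ_{22})>0$ is evaluated at $\mu=0$. Since this multiplier is $-1+O(\mu)$, the terms in $\xi^2$ cancel over two cycles, up to $O(\mu\xi^2)$. Thus

$$\theta^{++}=\theta-\xi^2\big(c_1G\theta+O(\mu^{3/4})\big),$$

$$\xi^{++}=\xi\big(1+2\mu+2c_2\langle\theta,G\theta\rangle-\gamma\xi^2+O(\mu^{5/4})\big).$$

Here $c_1=\frac12\sum_{t<2p}\eta_t\prod_{t'<t}(1-\eta_{t'}S^\circ_{22})^2>0$, also at $\mu=0$. Restricting to the invariant line shows that $\gamma>0$, by Lemma 1. These estimates also show that the last inequality in (18) is preserved.

The initial coordinates are $\sqrt\mu\,(\theta_Z,\xi_Z,w_Z)+O(\mu)$, where $(\theta_Z,\xi_Z,w_Z)$ is linear in $Z$. We assume that $\xi_Z\ne0$ and that $\theta_Z$ is not orthogonal to the negative eigenspace of $G$. This excludes two proper subspaces. After $O(\log(1/\mu))$ pairs of cycles, $w$ has contracted to $O(\mu^{3/2})$, while $\theta$ and $\xi$ have changed by $O(\mu\log(1/\mu))$. The trajectory is then in (18).

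*Step 3: The oscillation dies out.* Put $\vartheta=\theta/\sqrt\mu$ and $\chi=\xi^2/\mu$. Two cycles form one Euler step of length $\xi^2$, with an $O(\mu^{1/4})$ error in the vector field, for the system

$$\vartheta'=-c_1G\vartheta,\qquad\chi'=4\varphi-2\gamma\chi,\qquad\varphi=1+c_2\langle\vartheta,G\vartheta\rangle.$$

Start its solution at $(\theta_Z,\xi_Z^2)$, and call its time $\tau$. The function $\varphi$ decreases strictly to $-\infty$, and $(e^{2\gamma\tau}\chi)'=4e^{2\gamma\tau}\varphi$. So $\chi$ has a unique zero $\tau_*>0$, is negative afterwards, and $\varphi(\tau_*)<0$.

Choose $R$ larger than $1+|\vartheta|+\sqrt{|\chi|}$ on $[0,\tau_*+1]$. By Gronwall's inequality, the iterates stay within $o(1)$ of this solution while the accumulated time $\sum\xi^2$ is at most $\tau_*+1$. But the iterates have $\chi\ge0$, and each step has length $O(\mu)$. So the accumulated time never exceeds $\tau_*+\frac12$.

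It follows that $\xi\to0$, that $w\to0$, and that $\theta$ converges. Hence GD converges to a point of $\mathcal Z$. Since $\chi\to0$ along the iterates, the total time is $\tau_*+o(1)$. At the limit, for small $\mu$,

$$S^\circ_{22}-\lambda_2=-\tfrac12\mu\,\langle\vartheta(\tau_*),G\vartheta(\tau_*)\rangle+o(\mu)\ge\frac{\mu}{2c_2}.$$

The limit has $|Y|=O(\sqrt\mu)$. So (17) proves the claim with $c=c_0/(4c_2)$.

*Step 4: Existence of the rates.* Take $Q$ as in the proof of Theorem 1 with $\mathcal I=\{2\}$, and put $P(S)=Q(S)(1-hS)^n$. Choose the parity of $n$ so that $(-1)^nQ(S^\circ_{22})<0$. Choose $h>1/S^\circ_{22}$ so that $P(S^\circ_{22})=-1-\mu$. At $S^\circ_{22}$ we then have $P'/P\ge Q'/Q+n/S^\circ_{22}$, which is positive for large $n$. Hence $P'(S^\circ_{22})<0$. For a nonresonant target, $P$ vanishes at every other $S^\circ_{jk}$. ∎
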